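\documentclass[sigconf,nonacm]{acmart}
\setcopyright{none}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{PingAn Revisited: A Short Counting Proof of the Flowtime Bound under Enforced Slot Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
PingAn, due to Wang, Qian and Lu, schedules data analysis jobs across clusters and insures their tasks with extra copies. Its main theorem asserts that speed $1+\eps$ gives a competitive ratio of order $1/(\eps^2+\eps)$ for the sum of job flowtimes. The original potential function argument ends with a ratio of at least $1/\eps^2$, and we show that the assertion is false when read without conditions.

We prove the asserted order by a short counting argument, for all $0<\eps<1$ and all precedence constraints. As in the original analysis, tasks advance at their mean rates, clusters do not fail, and the promised slot shares are enforced at all times and can be used. The ratio is at most $64\rho C^2\kappa/(\eps^2+\eps)$. Here $C$ bounds the number of tasks of a job and the number of slots it holds in the optimum, and $\rho$ is the spread of the tasks' best rates. The factor $\kappa$ equals $1$ on identical slots and never exceeds the number of slots. Examples show that the order in $\eps$ is tight and that none of the three parameters can be omitted.
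\end{abstract}

\maketitle

\section{Introduction}
Cloud applications keep much of their data at the edge, so an analysis job often runs on several clusters of uneven quality. A scheduler can protect a task by running several copies of it. Every extra copy, however, takes a slot that another job could use.

Wang, Qian and Lu~\cite{pingan} address this trade-off with PingAn. It ranks the jobs by the unprocessed data in their current stage and divides the slots among the first $\eps$ fraction. Their Theorem~2 says that PingAn is $(1+\eps)$-speed $o(1/(\eps^2+\eps))$-competitive for $0<\eps<1$. The symbol $o$ has to be read as $O$ (Section~\ref{sec:tight}).

Their proof first derives a diminishing-returns property of copies. It then assumes that the adversary's rate functions are concave and differentiates a potential function. The resulting ratio is
\begin{equation}\label{eq:old}
\frac{\alpha(1+\eps)+C}{\eps\,(\alpha(1+\eps)-1)},
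\end{equation}
where $\alpha\le1$ is the fraction of its best rate that a task is sure to get, and $C$ counts task copies in the optimal schedule.

Two obstacles remain after that proof. Firstly, \eqref{eq:old} is at least $1/\eps^2$, whereas the theorem promises order $1/\eps$. Secondly, the denominators of the potential can shrink when a job arrives, and the resulting increase is not accounted for. In fact neither the unconditional theorem nor \eqref{eq:old} is true as written (Section~\ref{sec:eval}). We therefore prove the theorem in a corrected form, with its working assumptions and the parameters of its constant made explicit.

Our argument counts jobs directly. While few jobs are alive, PingAn serves an $\eps$ fraction of them, so the work done pays for their flowtime. Work also pays for a job that keeps halving its remaining work quickly. We call the other jobs stalled. A stalled job has waited long enough for the extra speed to take effect, and one comparison of work volumes then bounds the number of such jobs.

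This paper contributes the following.
\begin{itemize}
\item We prove the ratio $64\rho C^2\kappa/(\eps^2+\eps)$ in the failure-free mean-rate model, when slot shares are enforced (A1) and usable (A2). For fixed $\rho$ and $C$, our bound saves a factor of order $1/\eps$ over \eqref{eq:old}. It is quadratic rather than linear in $C$, and it contains the rate spread $\rho$, which \eqref{eq:old} omits.
\item The proof consists of one volume comparison and one elementary integral. It needs no potential function, concavity, diminishing-returns property or outside theorem.
\item We show that the order in $\eps$ is tight, that neither assumption can be dropped, and that none of $\rho$, $C$, $\kappa$ can be left out of the constant.
\end{itemize}

\section{Related Work}
\textbf{Cloning and slot sharing:}
Edmonds and Pruhs~\cite{ep} share the processors among a fraction of the alive jobs. Xu and Lau~\cite{xl} combine such sharing with cloning and state a ratio of order $1/\eps^2$. The potential in~\cite{pingan} descends from theirs and from that of Im et al.~\cite{impt}. These analyses follow speed-up curves in detail. We need only that extra copies never hurt and that $x$ copies are at most $x$ times as fast as the best single copy.

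\textbf{Shortest remaining work first:}
Leonardi and Raz~\cite{lr} analyze the shortest remaining processing time rule (SRPT) on identical machines. Fox and Moseley~\cite{fm} show with a potential function that it is $(1+\eps)$-speed $4/\eps$-competitive. From this line of work we take the separate treatment of lightly loaded times, and the observation that a busy interval inherits at most one small job per machine. Closest to PingAn's ranking is the rule Operations-SRPT of Lindermayr et al.~\cite{lsss}, which sees only the current stage. They study it on one machine without extra speed, and they bound a run of small stages by the number of stages, as we do. Our setting adds unequal slots, copies and the $\eps$-fraction rule.

\textbf{Counting jobs through work:}
Kalyanasundaram and Pruhs~\cite{kp} analyze shortest elapsed time first by looking back from a fixed time and charging surplus work to the jobs that the optimum has not finished; see also~\cite{rough}. Our volume comparison adapts their idea. The integral that turns volumes into a number of jobs is the SRPT case of the identity now called WINE, due to Scully, Grosof and Harchol-Balter~\cite{sgh} and to Banerjee, Budhiraja and Puha~\cite{bbp}. What we add is the restriction to stalled jobs, for which the comparison loses no factor that depends on $\eps$.

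\section{System Overview and Insurance Problem}\label{sec:model}
\subsection{Clusters and Jobs}
The clusters have $M$ slots in total and may have gate bandwidth limits. Finitely many jobs arrive over time. Job $i$ arrives at time $a_i$ and is a partially ordered set of tasks, each with a positive data size. A job is \emph{alive} from its arrival until its last task completes.

A copy of a task occupies one slot. Its rate is a nonnegative random variable whose law depends on the task and the cluster. A task whose copies have rates $V_1,\dots,V_x$ processes data at rate $\mathbb{E}[\max(V_1,\dots,V_x)]$. This mean-rate convention is that of Eq.~(6) and Appendix~A.2 of~\cite{pingan}; we make no claim for copies that keep one sampled rate for life. As in that analysis, time is continuous and cluster failures are ignored. Schedules are right-continuous and change finitely often.

\subsection{Quantification of Work}
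Let $V_\xi\in(0,\infty)$ be the best mean rate of a single copy of task $\xi$ in an otherwise empty system. Put $\rho=\max_\xi V_\xi/\min_\xi V_\xi$, and choose the unit of data so that $1\le V_\xi\le\rho$. We count $d$ units of the data of $\xi$ as $d/V_\xi$ units of \emph{work}. Thus
\begin{equation}\label{eq:units}
\text{work}\le\text{data}\le\rho\cdot\text{work}.
\end{equation}
A maximum of nonnegative numbers is at most their sum. Hence, at unit speed, $x$ slots do at most $x$ units of work per unit time, however they are used.

\subsection{Formulation}
PingAn runs at speed $1+\eps$. The optimal schedule OPT runs at unit speed and may be allowed to preempt. Let $N(t)$ and $N^*(t)$ be their numbers of alive jobs. The sums of flowtimes are $F=\int N(t)\,dt$ and $F^*=\int N^*(t)\,dt$.

Let $C$ bound both the number of tasks of a job and the number of slots that OPT gives one job at one time. (In~\cite{pingan}, $C$ is introduced as a number of copies and then used to bound the number of tasks.) This does not restrict OPT: if jobs have at most $n$ tasks, $C=\max(n,M)$ always qualifies.

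Let $p_i$ be the total work of job $i$ and $P=\sum_i p_i$. Job $i$ is alive in OPT for at least $p_i/C$ time, so
\begin{equation}\label{eq:P}
P\le CF^*.
\end{equation}

\section{PingAn Insurance}
\subsection{Algorithm and Assumptions}
The \emph{current stage} of an alive job is the nonempty set of ready tasks that it offers to the scheduler. It changes only when one of these tasks completes; that task then leaves and others may join. The job's \emph{key} is the unprocessed data of this stage. A key is constant while its job waits. It falls only through processing, and it may jump upward.

PingAn sorts the jobs by increasing key. Each of the first $\lceil\eps N(t)\rceil$ jobs is promised up to $h=\lceil M/(\eps N(t))\rceil$ slots, and the others get none. In the first round the promised jobs take turns in sorted order, and each places one copy per task, up to its limit $h$. A copy of $\xi$ takes the fastest free slot, provided that the bandwidth limits are met and that its mean rate, before the speed-up, is at least $V_\xi/(1+\eps)$. Later rounds add copies within the same limit. They cannot slow a task, and their details play no role here.

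We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Shares are enforced.} At each instant the plan is the one built from an empty system, and interrupted tasks keep their progress.
\item[(A2)] \emph{Shares are usable.} A promised job gets at least one slot in the first round, unless no slot is free at its turn.
\end{itemize}
These make explicit the step in Appendix~A.2 of~\cite{pingan} that bounds $\Delta^P$, where every job is taken to hold exactly its current share. Assumption (A2) holds, for example, when bandwidth is ample and the mean rates of each task differ by a factor of at most $1+\eps$.

Let $\alpha\in[1/(1+\eps),1]$ be such that every first-round copy of a task $\xi$ has mean rate at least $\alpha V_\xi$ before the speed-up. Define
\[
\delta=\max\Bigl\{\alpha(1+\eps)-1,\ \frac{\eps}{M}\Bigr\},\qquad \kappa=\frac{\eps}{\delta}.
\]
Then $0<\delta\le\eps$ and $1\le\kappa\le M$. On identical slots we may take $\alpha=\kappa=1$.

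\subsection{Analysis of PingAn}
Call a time $t$ \emph{crowded} if $\eps N(t)\ge M$, and let $R(t)$ be the total rate at which PingAn does work. The analysis uses only two facts about the allocation.
\begin{itemize}
\item[(F1)] At a crowded time, exactly $M$ jobs run, and they have the smallest keys. Each receives work at a rate in $[1,2]$, and $R(t)\ge(1+\delta)M$.
\item[(F2)] At any other time, $R(t)\ge\eps N(t)$.
\end{itemize}
For (F1), note that $h=1$, so the first $M$ jobs get one slot each. Their work rates lie between $\alpha(1+\eps)\ge1$ and $1+\eps$. The first job chooses in an empty system and attains $1+\eps$. So $R(t)$ is at least $\alpha(1+\eps)M$ and at least $M+\eps$. For (F2), the first round starts at least $\min(M,\lceil\eps N(t)\rceil)\ge\eps N(t)$ different tasks, each at work rate at least $1$.

Put
\[
\Lambda=6\rho C,\qquad \lambda=(\Lambda+3)/\delta .
\]
Let $w_j(t)$ be the remaining work of job $j$ in PingAn, over all its stages. An alive job $j$ with $w=w_j(t)$ is \emph{stalled} at time $t$ if it was already alive at time $t-\lambda w$ and has received at most $w$ work since then. We first bound the number of stalled jobs and then deduce the competitive ratio.

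\begin{prop}\label{prop:count}
Under (A1) and (A2), at most $(\Lambda+1)(N^*(t)+M/\eps)$ jobs are stalled at a crowded time $t$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:prop}.
\end{proof}

\begin{thm}\label{thm:main}
Let $0<\eps<1$. In the model of Section~\ref{sec:model}, under (A1) and (A2), PingAn with speed $1+\eps$ satisfies
\[
F\le\frac{32\rho C^2}{\delta}\,F^*\le\frac{64\rho C^2\kappa}{\eps^2+\eps}\,F^*,
\]
whatever the precedence constraints and the tie-breaking. So for bounded $\rho$, $C$ and $\kappa$, it is $(1+\eps)$-speed $O(1/(\eps^2+\eps))$-competitive.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

The inequality holds for each input. It therefore also holds for the sums of expected flowtimes on a random input with common bounds on $\rho$, $C$ and $\kappa$.

\section{Worst-Case Evaluation}\label{sec:eval}
This section explains the qualifications in Theorem~\ref{thm:main} and is not used in its proof. All rates below are deterministic and bandwidth is unlimited. Jobs have one task unless stated otherwise.

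\subsection{Tightness in $\eps$}\label{sec:tight}
Take $M=\lfloor1/\eps\rfloor$ slots of rate $1$, and release $M$ unit jobs at time $0$. Then $F^*=M$. PingAn serves one job at a time, so
\[
\frac{F}{F^*}=\frac{M+1}{2(1+\eps)}>\frac{1}{2(\eps^2+\eps)},
\]
although $\rho=C=\kappa=1$.

\subsection{Impact of the Assumptions}
\textbf{Without (A1):}
We use the standard blocking instance on one slot. A long job, taking time $4$ at unit speed, arrives at time $0$. Then $T$ short jobs, each taking time $T^{-2}$, arrive at time $1$. Waiting for the short jobs and running them first shows that $F^*\le7$. If running tasks are never interrupted, PingAn keeps the long job until time $4/(1+\eps)>2$. Hence $F\ge T$.

\textbf{Without (A2):}
Take one slot of rate $2$ and four of rate $1$. Release five unit jobs at each of the times $0,\dots,T-1$, so that $F^*\le5T$. PingAn rejects the slow slots, because $1<2/(1+\eps)$. By time $t\le T$ at least $5t$ jobs have arrived and at most $4t$ have finished. Hence $F\ge T^2/2$.

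In both cases the system is fixed and $\rho=C=\alpha=1$, yet the ratio is unbounded for every $\eps\in(0,1)$.

\subsection{Impact of the Parameters}
Both assumptions hold in the next three examples.

\textbf{The parameter $\rho$:}
In the blocking instance, give the long job data size $4$ and rate $1$. Give each short job data size $5$ and rate $5T^2$. The long job has the smallest key throughout, so $F/F^*\ge T/7$ with $C=\alpha=\kappa=1$. This also refutes \eqref{eq:old}.

\textbf{The parameter $C$:}
Use unit rates instead, and make the long job a chain of $8T^2$ equal tasks. Again it has the smallest key throughout, so $F/F^*\ge T/7$ with $\rho=\kappa=1$.

\textbf{The parameter $\kappa$:}
We use Theorem~5 of~\cite{lsss}: on one machine without extra speed, with $n$ jobs that are chains of two tasks, the smallest-key rule has competitive ratio $\Omega(\log n)$. Take an instance on which this rule costs $G$, the optimum costs $G^*$, and $G/G^*$ is large. We may assume that it is a single busy period, of length $p\le G^*$. Add a job of size $2p$ at its start. The rule runs this job last, and the optimum now costs at most $4G^*$.

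Let $\eps=1/2$, multiply all data sizes by $3/2$, and make replicas $0,\dots,M-1$ of the instance. On the slots $1,\dots,M$ all rates are $1$, except that replica $k\ge1$ has rate $3/2$ on slot $k$. The system is crowded until only the added jobs remain. Break ties as the single-machine rule does, then toward lower replicas and lower slots. Replica $k$ then lands on slot $k+1$ and follows the single-machine schedule, so $F\ge MG$. OPT can run each replica $k\ge1$ on slot $k$ at cost at most $4G^*$, and replica $0$ on slot $M$ at a cost independent of $M$. Thus $\liminf_{M\to\infty}F/F^*\ge G/(4G^*)$, while $\eps$, $\rho=3/2$ and $C=2$ stay fixed.

\subsection{Impact of Rounding}
We keep the ceiling in PingAn's definition of $h$, which the appendix of~\cite{pingan} drops. With fractional shares $h=M/(\eps N)$ and proportional rates, no bound could stay finite as $\eps\to1$. The reason is the known weakness of round robin at speed $2$~\cite{dark}.

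To see this, release two unit jobs at time $0$ on one slot of rate $1$. For $k=3,\dots,n$, release a job of size $q_k=1/((k-1)(k-2))$ at time $q_3+\dots+q_{k-1}$. Then $F^*\le6$. While $k$ jobs are alive, each runs at rate at most $(1+\eps)/(\eps k)$. Since $\sum_{i=k}^n2q_i/i=q_k-q_{n+1}<q_k$, no job finishes before time $q_3+\dots+q_n$ once $\eps$ is close enough to $1$. Then $F\ge\sum_{k=3}^nkq_k$, which is unbounded in $n$.

\section{Conclusion}
In the failure-free mean-rate model with enforced and usable shares, PingAn has competitive ratio $O(1/(\eps^2+\eps))$ for bounded $\rho$, $C$ and $\kappa$, and this order is tight. The bound follows from counting stalled jobs and depends only on the first insuring round. The unconditional statement is false. We leave open whether $C^2$ can be lowered to $C$.

\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:count}}\label{app:prop}
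\begin{proof}
Everything refers to PingAn's schedule unless OPT is named. Let $b$ be the earliest time such that all of $[b,t]$ is crowded. Let $Q$ consist of the jobs alive in OPT at time $t$ and the jobs alive in PingAn just before $b$. Then $|Q|\le N^*(t)+M/\eps$. Let $B$ be the set of jobs outside $Q$ that are stalled at time $t$. It suffices to show $|B|\le\Lambda|Q|$.

Write $w_i=w_i(t)$, and let $e_i$ be the work that job $i$ receives during $[b,t]$. We claim that for every $w>0$,
\begin{equation}\label{eq:volume}
\sum_{i\in B:\ w_i\le w}w_i\ \le\ E(w):=\sum_{i\in Q:\ e_i\le\Lambda w}e_i .
\end{equation}
Integrate this against $dw/w^2$ over $(0,\infty)$. Each job of $B$ contributes $1$ on the left, and each job of $Q$ contributes at most $\Lambda$ on the right. So the claim gives $|B|\le\Lambda|Q|$.

As $E$ is nonnegative and nondecreasing, we need to prove \eqref{eq:volume} only for $w=w_j$ with $j\in B$.

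\textbf{The window.}
Put $v=t-\lambda w$. Since $j$ is stalled and not in $Q$, we have $v\ge a_j\ge b$. Let $I$ be the set of times in $[v,t]$ at which $j$ runs. By (F1), $I$ has length at most $w$, so any job receives at most $2w$ work during $I$. By \eqref{eq:units}, the key of $j$ is at most $2\rho w$ throughout $[v,t]$. Hence
\begin{equation}\label{eq:ahead}
\text{jobs running in $[v,t]\setminus I$ have key at most $2\rho w$.}
\end{equation}
Let $u\in[b,v]$ be the earliest time such that only jobs with key at most $4\rho w$ run during $[u,v)$. Put $W=[u,t]\setminus I$ and $L=t-u\ge\lambda w$.

Whenever a task runs in $W$, it has at most $4\rho w$ data left. So it receives at most $4\rho w$ work during $W$. A job has at most $C$ tasks, and $4\rho C+2\le\Lambda$. Therefore
\begin{equation}\label{eq:cap}
\text{each job receives at most $\Lambda w$ work during $[u,t]$.}
\end{equation}

\textbf{Old jobs.}
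Among the jobs alive at some time in $[u,t]$, call a job \emph{old} if it was also alive at some time in $[b,u)$, and \emph{new} otherwise. If $u=b$, there are no old jobs and we put $X=\emptyset$. If $u>b$, let $X$ be the set of the $M$ jobs running just before $u$. By the choice of $u$, one of them has key above $4\rho w$ just before $u$. An old job outside $X$ was waiting then, so its key at time $u$ exceeds $4\rho w$.

Such a job does not run during $[u,v)$. Running during $I$ lowers its key by at most $2\rho w$ in total, so by \eqref{eq:ahead} there is no first time at which it runs in $[v,t]\setminus I$. Thus an old job $i\notin X$ never runs in $W$. Its key at time $t$ exceeds $2\rho w$, so $w_i>w$.

\textbf{New jobs.}
All the work done in $W$ therefore goes to new jobs or to $X$. By (F1) and \eqref{eq:cap}, the new jobs receive at least
\[
(1+\delta)M(L-w)-M\Lambda w\ \ge\ ML+Mw
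\]
work during $[u,t]$. Here we used $\delta L\ge(\Lambda+3)w$ and $\delta\le1$.

A new job receives nothing during $[b,u)$, so it has $e_i\le\Lambda w$ by \eqref{eq:cap}. Hence the new jobs in $Q$ take at most $E(w)$ of this work. The new jobs outside $Q$ arrived in $[u,t]$, and OPT has finished them by time $t$. So their total work is at most $ML$, and their remaining work in PingAn is at most
\[
ML-\bigl(ML+Mw-E(w)\bigr)=E(w)-Mw .
\]
Every other job on the left of \eqref{eq:volume} is old and has $w_i\le w$, so it lies in $X$. These jobs add at most $Mw$, which proves \eqref{eq:volume}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
\begin{proof}
Let $U(t)$ be the number of alive jobs that are not stalled. Divide the life of job $j$ into the phases in which $q/2<w_j(t)\le q$, for $q=p_j,p_j/2,p_j/4,\dots$. Once a phase has lasted $\lambda q$, the job is stalled for the rest of that phase. So $j$ is alive and not stalled for at most $\sum_q\lambda q=2\lambda p_j$ time, and $\int U(t)\,dt\le2\lambda P$.

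At every time $t$,
\[
N(t)\le U(t)+(\Lambda+1)\bigl(N^*(t)+R(t)/\eps\bigr).
\]
At crowded times this follows from Proposition~\ref{prop:count} and $R(t)\ge M$. At other times it follows from (F2). Integrating, and using $\int R(t)\,dt=P$, \eqref{eq:P} and $\delta\le\eps<1$, we obtain
\begin{align*}
F&\le2\lambda P+(\Lambda+1)(F^*+P/\eps)\\
&\le\frac{(4\Lambda+8)C}{\delta}\,F^*\le\frac{32\rho C^2}{\delta}\,F^*.
\end{align*}
Finally, $1/\delta=\kappa/\eps\le2\kappa/(\eps^2+\eps)$.
\end{proof}

\end{document}
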